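# Exact Gain Margins for Non-Convex Feedback Optimization with Linearized Output Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the gain margin of the feedback optimization controller that projects gradient steps onto linearized output constraints. We suppose that the cost gradient is exact, but that the sensitivity of each output constraint is known only up to its own factor in an interval $[a,b]$ with $0<a\le 1\le b$. For arbitrarily time-varying factors, the controller converges on all smooth, constraint-qualified steady-state problems with compact input sets, for small step-sizes and from all nearly feasible inputs, if and only if $b(b-1)\le a^2$. For $a=1$, the largest admissible $b$ is thus the golden ratio. For factors that are constant or Lipschitz in the input, we give a second exact criterion, which allows $b\approx1.74$ at $a=1$. No convexity is needed inside these margins. Outside them, in a suitable dimension, the controller has infeasible cycles on a linear program for every small step-size, and an unstable minimizer on a strongly convex quadratic program for every step-size.

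## I. Introduction

Feedback optimization drives a plant to an optimal steady state by running an optimization algorithm in closed loop with it [2]. Measurements replace evaluations of the steady-state map $y=h(u)$, so that the model enters only through the sensitivity $\nabla h$.

Häberle, Hauswirth, Ortmann, Bolognani and Dörfler [1] handle output constraints in this setting by projecting each gradient step onto their linearization at the measured output. The step-size is the only parameter of this controller. They observe that its equilibria stay feasible when $\nabla h$ is wrong, and leave the study of robustness open.

One kind of error does not move the equilibria at all. If the sensitivity of each constraint has the right direction but the wrong magnitude, only the Lagrange multipliers change. This suggests a classical question: *how accurately must these magnitudes be known, that is, what is the gain margin of the controller?* A small step-size offers no protection here, because the controller tries to remove a measured violation in one step whatever the step-size is.

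The obvious guess is the interval $(0,2)$. If an affine constraint stays active and its true sensitivity is $\gamma$ times the modeled one, its violation is multiplied by $1-\gamma$ at each step. The same interval governs relaxation methods for linear inequalities [3].

Earlier work does not decide the question. The robustness certificates in [4] treat output limits by penalties. The safe gradient flow [5] is a continuous-time scheme, and the related discrete method in [6] uses a single gain, at most one, for all constraints. The method in [7] tolerates gradient errors by means of a line search. For the controller of [1], the case study [8] reports oscillations under model mismatch and recommends smaller step-sizes. Finally, [9, Thm. 2] states that small step-sizes give convergence under any bounded continuous error in $\nabla h$. Our examples show that this cannot hold in that generality.

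In this paper, we show that the guess $(0,2)$ is wrong, and we find the exact worst-case margins for time-varying and for static gains. Both follow from one dichotomy. Inside the margin, a fixed average of past inputs is feasible for the current projection, up to terms that are of second order or decay geometrically, and this yields a Lyapunov function. Outside the margin, constraints that are corrected too weakly and constraints that are corrected too strongly can sustain each other's violations.

Some of our tools have precedents. Testing an optimality condition against past iterates is the idea behind Zames–Falb multipliers in algorithm analysis [10], and our storage function resembles the memory energy of [11]. In the golden-ratio case, our average is the one that Malitsky [12] uses to design a method for variational inequalities. Cyclically symmetric counterexamples appear in [13].

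Section II collects preliminaries. Section III states the main result, which is proved in Section IV. Section V gives numerical values and a small example, and Section VI concludes. The appendix proves a lemma on polynomials.

## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb S^p_+$ for the symmetric positive definite matrices, and $\|v\|_G^2=v^TGv$. Gradients are rows, vector inequalities are componentwise, and $t^-=\max\{0,-t\}$. We use the Descent Lemma [14, Prop. A.24] in its two-sided form.

**Lemma 1.** *If a real function $\psi$ has an $L$-Lipschitz gradient on a convex set, then $|\psi(v)-\psi(u)-\nabla\psi(u)(v-u)|\le\frac L2\|v-u\|^2$ on that set.*

The following fact is known from multiple secant equations [15].

**Lemma 2.** *If $S,Y\in\mathbb R^{p\times N}$ and $Y^TS\in\mathbb S^N_+$, then $GS=Y$ for some $G\in\mathbb S^p_+$.*

*Proof.* Take $G=Y(Y^TS)^{-1}Y^T+I-S(S^TS)^{-1}S^T$. It is positive semidefinite and $GS=Y$. If $v^TGv=0$, then $v=Sw$ for some $w$ with $Y^TSw=0$, so $v=0$. ∎

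**Definition 1.** Consider minimizing $f(u)$ subject to $x(u)\ge0$. A feasible $u$ satisfies the *Mangasarian–Fromovitz constraint qualification* (MFCQ) if some $w$ has $\nabla x_i(u)w>0$ for all $i$ with $x_i(u)=0$. It is a *KKT point* if $\nabla f(u)=\lambda^T\nabla x(u)$ and $\lambda^Tx(u)=0$ for some $\lambda\ge0$.

MFCQ is weaker than linear independence of the active gradients (LICQ), which is used in [1].

## III. Problem Formulation & Main Result

Consider a plant with steady-state map $y=h(u)$, $u\in\mathbb R^p$, and the problem

$$
\text{minimize } f(u):=\Phi(u,h(u))\quad\text{subject to } u\in\mathcal U,\ h(u)\in\mathcal Y, \tag{1}
$$

where $\mathcal U=\{u\mid Au\le r\}$ and $\mathcal Y=\{y\mid Cy\le d\}$. We stack all slacks in $x(u):=(r-Au,\ d-Ch(u))$ and measure the violation by $\nu(u):=\max_i x_i(u)^-$.

Given a metric $G:\mathcal U\to\mathbb S^p_+$ and a step-size $\alpha>0$, the controller measures $y_k=h(u_k)$ and applies $u_{k+1}=u_k+s_k$, where

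$$
\begin{aligned}
s_k=\arg\min_s\ &\big\|s+\alpha G(u_k)^{-1}\nabla f(u_k)^T\big\|^2_{G(u_k)}\\
\text{subject to }\ &A(u_k+s)\le r,\qquad Cy_k+J_ks\le d .
\end{aligned}\tag{2}
$$

In [1], $J_k=C\nabla h(u_k)$. Here, each row of $J_k$ is the true row divided by an unknown *gain* $\gamma_{i,k}\in[a,b]$, where $0<a\le1\le b$. A gain above one means that the sensitivity is underestimated. Input constraints have gain one. With $v=u_k+s$, the constraints in (2) become

$$
\ell_{i,k}(v):=\gamma_{i,k}\,x_i(u_k)+\nabla x_i(u_k)(v-u_k)\ge0\quad\text{for all } i. \tag{3}
$$

Hence $s_k=0$ exactly when $u_k$ is a KKT point of (1). The gradient $\nabla f$ is taken to be exact, as it is when the cost depends only on the input.

We consider two classes of gains.

- *Varying gains* are arbitrary sequences in $[a,b]$.
- *Static gains* have the form $\gamma_{i,k}=\gamma_i(u_k)$ with Lipschitz functions $\gamma_i:\mathcal U\to[a,b]$. They include constant gains.

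**Assumption 1.** The set $\mathcal U$ is compact, $G$ is continuous, and $f$ and $h$ are continuously differentiable with Lipschitz derivatives on $\mathcal U$.

**Assumption 2.** Problem (1) is feasible and MFCQ holds at every feasible point.

Feasibility of (2) is not assumed. Throughout, $\varepsilon:=b-1$ and $\beta:=b-a$. Starting from $\omega_0=\beta$ and $P_1(t)=\beta+t$, define for $j\ge1$

$$
\omega_j=\max_{0\le t\le\varepsilon}t(\varepsilon-t)P_j(t),\qquad P_{j+1}(t)=\omega_j+t^2P_j(t). \tag{4}
$$

The *margin condition* is

$$
b(b-1)\le a^2\quad\text{for varying gains}, \tag{V}
$$

$$
\Omega(a,b):=\sum_{j\ge0}\omega_j\le1\quad\text{for static gains}. \tag{S}
$$

**Theorem 1.** *Fix $0<a\le1\le b$ and one of the two classes of gains.*

*(i) Suppose that the margin condition and Assumptions 1 and 2 hold. Then there are $\alpha^\star,\nu^\star,M>0$ with the following property. For $0<\alpha\le\alpha^\star$ and $u_0\in\mathcal U$ with $\nu(u_0)\le\nu^\star$, problem (2) is feasible at every step,*

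$$
\sup_k\nu(u_k)\le M\big(\alpha+\nu(u_0)\big),\qquad \sum_k\|s_k\|^2<\infty,
$$

*and $u_k$ converges to the set of KKT points of (1). The constants depend on the gains only through $a$, $b$ and, for static gains, their Lipschitz constants.*

*If the margin condition fails, each of the following occurs for $h(u)=u$, $\mathcal U=[-1,1]^p$ and $\mathcal Y=\mathbb R^p_{\ge0}$, with a suitable dimension $p$, constant metric, and gains. The gains are periodic in the varying case and constant in the static case. None of these data depend on $\alpha$.*

*(ii) For some linear cost with positive coefficients and every sufficiently small $\alpha$, there is a periodic trajectory consisting of infeasible points.*

*(iii) For some strongly convex quadratic cost there is $\nu_1>0$ such that, for every $\alpha>0$, there are trajectories that start arbitrarily close to the minimizer and reach $\nu(u_k)\ge\nu_1$.*

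Part (i) covers every feasible initial input, and $\nu^\star$ does not shrink with $\alpha$. It makes no claim about far infeasible inputs, from which the constraints force large steps.

Both conditions hold when $b=1$, so overestimating the sensitivities is always admissible. For $a=1$, condition (V) reads $b\le(1+\sqrt5)/2$. For $[a,b]=[1-\delta,1+\delta]$, it reads $\delta\le1/3$. Both conditions imply $b<1+a$, so a large overestimate on some constraints leaves almost no room for an underestimate on others.

## IV. Proof of Theorem 1

### A. Averaging weights

Let $c_0=1-a$ and, for $j\ge1$,

$$
c_j=\varepsilon\beta^j\ \ \text{(varying)},\qquad c_{2j-1}=\varepsilon\omega_{j-1},\ \ c_{2j}=\omega_j\ \ \text{(static)}. \tag{5}
$$

In both cases, the margin condition is equivalent to $\sum_jc_j\le1$. Indeed, for static gains the sum is $1+b(\Omega-1)$. For varying gains it is $1+(b(b-1)-a^2)/(1-\beta)$ if $\beta<1$. If $\beta\ge1$, the sum diverges and (V) fails.

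The static weights have the following properties, proved in the appendix.

**Lemma 3.** *Let $0<\varepsilon<1$ and, with the static weights, let*

$$
B_n(t):=\sum_{j=0}^nc_j(-t)^{n-j}-(-t)^{n+1}.
$$

*Then $B_n\ge0$ on $[a-1,\varepsilon]$ for all $n\ge0$, and $c_{n+1}\le\varepsilon c_n$ for $n\ge1$. Moreover, $B_n$ has a zero $t_n$, where $t_0=a-1$, $t_1=\varepsilon$, and $t_n\in[\varepsilon/2,\varepsilon]$ for $n\ge2$.*

By (3), the slack of an affine constraint obeys the scalar inequality

$$
\chi_{j+1}\ge(1-\gamma_j)\chi_j . \tag{6}
$$

A *history* is a bounded sequence $(\chi_j)_{j\le0}$, together with gains $(\gamma_j)_{j\le0}$ in $[a,b]$, that satisfies (6) for $j<0$. In the static case we require these gains to be equal.

**Lemma 4.** *If the margin condition holds, then $b<2$, and there are $q\in(0,1)$ and weights $c_j\ge0$ with $\sum_{j\ge0}c_j=1$, $c_1<1$ and $c_{j+1}\le qc_j$ for $j\ge1$, such that every history satisfies*

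$$
\sum_{j\ge0}c_j\chi_{-j}\ge(1-\gamma_0)\chi_0 . \tag{7}
$$

*Proof.* Enlarging $[a,b]$ only adds histories. We enlarge it until the weights (5) sum to one.

*Varying gains.* Increase $b$ until $b(b-1)=a^2$. Then $b<2$ and $\beta=b/(a+b)<1$, so the weights have the stated decay. For real $\chi$ and $\gamma\in[a,b]$,

$$
-(\varepsilon\chi+\beta\chi^-)\le(1-\gamma)\chi\le(1-a)\chi+\beta\chi^- ,
$$

and $\varepsilon\chi+\beta\chi^-\ge0$. The left inequality and (6) give $\chi_{j+1}^-\le\varepsilon\chi_j+\beta\chi_j^-$. Iterating yields $\chi_0^-\le\varepsilon\sum_{j\ge1}\beta^{j-1}\chi_{-j}$. Inserting this into the right inequality gives (7).

*Static gains.* If $b=1$, then (V) holds and the previous weights apply. Otherwise $\omega_1>0$, so (S) gives $0<\varepsilon\le\beta<1$. Each $\omega_j$ is continuous in $(a,b)$, and $\omega_j\le\beta\varepsilon^{2j}$ by Lemma 3. Hence $\Omega$ is continuous in $a$. Since $\Omega(\varepsilon,b)>1$, we can decrease $a$ until $\Omega=1$. The decay follows from Lemma 3, and $c_1=\varepsilon\beta<1$.

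Let $t=\gamma_0-1$. From (6), $B_n(t)\ge0$ and $B_n=c_n-tB_{n-1}$, we obtain

$$
0\le\sum_{n=0}^NB_n(t)(\chi_{-n}+t\chi_{-n-1})=t\chi_0+\sum_{n=0}^Nc_n\chi_{-n}+tB_N(t)\chi_{-N-1}.
$$

Since $|t|<1$ and $c_n\to0$, we have $B_N(t)\to0$, which proves (7). ∎

### B. The averaged input is nearly feasible

In Sections IV-B to IV-D, the hypotheses of (i) hold and $c_j$ are the weights of Lemma 4. The letter $M$ denotes constants that may change from line to line but do not depend on $k$, $\alpha$ or the trajectory. Increase $q<1$ so that $|1-\gamma|\le q$ on $[a,b]$, and fix $\theta\in(q,1)$.

Inequality (7) is stable under perturbations. Suppose that only $\chi_{j+1}\ge(1-\gamma_j)\chi_j-\pi_j$ holds, with bounded defects $\pi_j\ge0$. The recursion $\hat\chi_{j+1}=(1-\gamma_j)\hat\chi_j+\pi_j$ has a bounded solution with $|\hat\chi_{-j}|\le\sum_{n>j}q^{n-j-1}\pi_{-n}$, and $\chi+\hat\chi$ is a history. Since $c_j\le Mq^j$,

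$$
\sum_{j\ge0}c_j\chi_{-j}-(1-\gamma_0)\chi_0\ge-M\sum_{n\ge1}nq^n\pi_{-n}. \tag{8}
$$

For $j<0$, set $u_j=u_0$, $s_j=0$ and $\gamma_{i,j}=\gamma_{i,0}$. Define $\nu_0=\nu(u_0)$ and

$$
\bar u_k=\sum_{j\ge0}c_ju_{k-j},\qquad R_k=\sum_{j\ge1}\theta^{j-1}\|s_{k-j}\|^2,\qquad \eta_k=R_k+\theta^k\nu_0 .
$$

Then $\bar u_k\in\mathcal U$, $R_0=0$ and $R_{k+1}=\theta R_k+\|s_k\|^2$. From $\|u_k-u_{k-j}\|^2\le j\sum_{n=1}^j\|s_{k-n}\|^2$ and Jensen's inequality,

$$
\sum_{j\ge1}jq^j\|u_k-u_{k-j}\|^2\le MR_k,\qquad \|\bar u_k-u_k\|^2\le MR_k. \tag{9}
$$

Moreover, $\ell_{i,k}(u_{k+1})\ge0$ implies $\nu(u_k)\le M\|s_k\|$. As $\nu$ is Lipschitz on $\mathcal U$,

$$
\nu(u_{k+1})\le M\|s_k\|\le M\sqrt{R_{k+1}}. \tag{10}
$$

**Lemma 5.** *If $u_0,\dots,u_k$ are defined, then $\ell_{i,k}(\bar u_k)\ge-M\eta_k$ for all $i$.*

*Proof.* By Lemma 1 and (9),

$$
\ell_{i,k}(\bar u_k)\ge\sum_{j\ge0}c_jx_i(u_{k-j})-(1-\gamma_{i,k})x_i(u_k)-MR_k .
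$$

By Lemma 1 and (3), the sequence $x_i(u_j)$ satisfies (6) with defect $M\|s_j\|^2$ for $0\le j<k$. For $j<0$ the defect is at most $b\nu_0$. For varying gains, and for $k=0$, the claim now follows from (8).

For static gains and $k\ge1$, we may assume $\ell_{i,k}(\bar u_k)<0$. Then (3) and (9) give $x_i(u_k)\le M\sqrt{R_k}$, and (10) gives $x_i(u_k)\ge-M\sqrt{R_k}$. Replace every past gain $\gamma_i(u_j)$ by $\gamma_i(u_k)$. This increases the defect at time $j$ by at most

$$
M\|u_k-u_j\|\,|x_i(u_j)|\le M\big(R_k+\|u_k-u_j\|^2\big).
$$

The gains are now equal, so (8) applies. By (9), the additional defects contribute at most $MR_k$. ∎

We also need a standard consequence of MFCQ. There are $\bar\nu,\sigma>0$ such that every $u\in\mathcal U$ with $\nu(u)\le\bar\nu$ admits $w$ with $\|w\|\le1$ and

$$
\gamma x_i(u)+\nabla x_i(u)w\ge\sigma\quad\text{for all } i\text{ and all }\gamma\in[a,b]. \tag{11}
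$$

Indeed, at a feasible point, a small multiple of an MFCQ direction makes all left-hand sides positive. The same vector works on a neighborhood of that point. Finitely many such neighborhoods cover the feasible set, and by compactness they also cover $\{u\in\mathcal U\mid\nu(u)\le\bar\nu\}$ for small $\bar\nu$.

### C. Lyapunov function

Let $G_k=G(u_k)$, $\kappa=\frac12(1-c_1)\min_{\mathcal U}\lambda_{\min}(G)$, $\kappa_1=\frac12(1-\theta)\kappa$, and

$$
E_k=\sum_{j\ge1}c_j\|u_k-u_{k-j}\|_{G_k}^2+\kappa R_k .
$$

By (9), $\kappa R_k\le E_k\le MR_k$.

**Lemma 6.** *There is $\delta>0$ with the following property. If $u_0,\dots,u_k$ are defined and $\alpha,\nu_0,\sqrt{R_k}\le\delta$, then (2) is feasible at time $k$ and*

$$
E_{k+1}-E_k+\kappa_1R_{k+1}+2\alpha\nabla f(u_k)(u_{k+1}-\bar u_k)\le M\theta^k\nu_0(\alpha+\nu_0). \tag{12}
$$

*Proof.* For small $\delta\le1$, we have $\nu(u_k)\le\bar\nu$, by hypothesis if $k=0$ and by (10) otherwise. Take $w$ from (11). By Lemma 5, a convex combination $v$ of $\bar u_k$ and $u_k+w$ satisfies (3) and $\|v-\bar u_k\|\le M\eta_k$. Thus (2) is feasible. Comparing its objective at $s_k$ and at $v-u_k$ gives

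$$
\|s_k\|\le M(\alpha+\|v-u_k\|)\le M\delta .
$$

Optimality of $s_k$ gives $(s_k^TG_k+\alpha\nabla f(u_k))(u_{k+1}-v)\le0$, and therefore

$$
\big(s_k^TG_k+\alpha\nabla f(u_k)\big)(u_{k+1}-\bar u_k)\le M(\|s_k\|+\alpha)\eta_k. \tag{13}
$$

Next, we have the identity

$$
2s_k^TG_k(u_{k+1}-u_{k-j})=\|s_k\|^2_{G_k}+\|u_{k+1}-u_{k-j}\|^2_{G_k}-\|u_k-u_{k-j}\|^2_{G_k}.
$$

Sum it with the weights $c_j$, using $c_0\ge0$ and $c_j\ge c_{j+1}$ for $j\ge1$. This yields

$$
\begin{aligned}
2s_k^TG_k(u_{k+1}-\bar u_k)
&\ge(1-c_1)\|s_k\|^2_{G_k}+\sum_{j\ge1}c_j\big(\|u_{k+1}-u_{k+1-j}\|^2_{G_k}-\|u_k-u_{k-j}\|^2_{G_k}\big)\\
&\ge E_{k+1}-E_k+2\kappa_1R_{k+1}-M\|G_{k+1}-G_k\|R_{k+1}.
\end{aligned}
$$

The second step uses (9) and $2\|s_k\|^2-(R_{k+1}-R_k)\ge(1-\theta)R_{k+1}$.

Combine this with (13). Since $G$ is uniformly continuous and $R_k\le R_{k+1}/\theta$, for small $\delta$ we have

$$
M\|G_{k+1}-G_k\|R_{k+1}+M(\|s_k\|+\alpha)R_k\le\tfrac{\kappa_1}2R_{k+1}.
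$$

By Young's inequality, the term $M\|s_k\|\theta^k\nu_0$ is at most $\frac{\kappa_1}2R_{k+1}$ plus a multiple of $\theta^k\nu_0^2$. This proves (12). ∎

### D. Convergence to KKT points

By (9), $\|u_{k+1}-\bar u_k\|^2\le MR_{k+1}$. Hence (12), Young's inequality and $E_{k+1}\le MR_{k+1}$ give, for some $\kappa_2>0$,

$$
(1+\kappa_2)E_{k+1}\le E_k+M(\alpha+\nu_0)^2 .
$$

Since $E_0=0$, it follows that $R_{k+1}\le M(\alpha+\nu_0)^2$ as long as Lemma 6 has applied at every step so far. Choose $\alpha^\star,\nu^\star\le\delta$ so that this bound is at most $\delta^2$. By induction, Lemma 6 applies for all $k$. The bound on $\nu(u_k)$ then follows from (10).

To bring in the cost, let $T_j=\sum_{n\ge j}c_n$, $T=\sum_{j\ge0}T_j$, and $z_k=T^{-1}\sum_{j\ge0}T_ju_{k-j}\in\mathcal U$. Then

$$
u_{k+1}-\bar u_k=\sum_{j\ge0}T_js_{k-j}=T(z_{k+1}-z_k),
$$

and $\|z_k-u_k\|^2\le MR_k$ by (9). Lemma 1 and the Lipschitz continuity of $\nabla f$ give

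$$
T\big(f(z_{k+1})-f(z_k)\big)\le\nabla f(u_k)(u_{k+1}-\bar u_k)+MR_{k+1}.
$$

After decreasing $\alpha^\star$, the function $V_k=E_k+2\alpha Tf(z_k)$ therefore satisfies

$$
V_{k+1}-V_k\le-\tfrac{\kappa_1}2R_{k+1}+M\theta^k\nu_0(\alpha+\nu_0).
$$

As $V_k$ is bounded below, $\sum_k\|s_k\|^2\le\sum_kR_{k+1}<\infty$. By (10), every limit point of $(u_k)$ is feasible.

Finally, the quadratic program (2) has multipliers $\lambda_k\ge0$ with

$$
s_k^TG_k+\alpha\nabla f(u_k)=\lambda_k^T\nabla x(u_k),\qquad \lambda_{i,k}\,\ell_{i,k}(u_{k+1})=0 .
$$

Multiplying the first equation by $w-s_k$, with $w$ from (11), gives $\sigma\sum_i\lambda_{i,k}\le M$. Given a limit point $u^\star$, pass to a subsequence along which the inputs, multipliers and gains converge. In the limit, $\alpha\nabla f(u^\star)=\lambda^T\nabla x(u^\star)$ and $\lambda_i\gamma_ix_i(u^\star)=0$ with $\gamma_i\ge a$. Thus every limit point is a KKT point. Since $\mathcal U$ is compact, this proves (i).

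### E. Periodic slacks beyond the margin

From now on the margin condition fails, so $b>1$. We may assume $b\le16/9$. Otherwise we pass to the subinterval $[1,16/9]$, on which (V) fails. So does (S), because testing $t=\varepsilon/2$ in (4) gives

$$
\Omega\ge\varepsilon+\tfrac38\varepsilon^3+\tfrac3{16}\varepsilon^5>1\quad\text{at }\varepsilon=\beta=\tfrac79 .
$$

Let $c_j$ again be given by (5). Then $c_0+\dots+c_n>1$ for some $n\ge1$.

**Lemma 7.** *Let $0<\varepsilon\le7/9$ and $c_0+\dots+c_n>1$. Then there are $N\ge3$ and finitely many $N$-periodic sequences $\chi^l$, with $N$-periodic gains $\gamma^l$ in $[a,b]$, such that:*

*(a) each $\chi^l$ satisfies (6) for all $j$, with equality at $j=0$;*

*(b) every $N$-periodic sequence close enough to the constant sequence $\mathbf 1$ is a linear combination of the $\chi^l$ with positive coefficients.*

*In the static case, each gain sequence is constant.*

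*Proof.* For $l=0,\dots,n$, we use a pulse $\psi^l$ that vanishes before time $-l$, equals one at time $-l$, and then follows (6) with equality. Its gains are specified below. The triangular system $F_{-n}=\dots=F_0=1$ determines the coefficients of $F=\sum_lm_l\psi^l$. We first show that

$$
m_0,\dots,m_n>0,\qquad F_1=c_0+\dots+c_n>1. \tag{14}
$$

Let $D_l$ be the total magnitude of the negative terms in the sum $F_{-l}$. The positive terms then total $1+D_l$. Initially, $D_n=0$ and $m_n=1$.

*Varying gains.* The pulse $\psi^0$ has gain $a$ at time $0$. For $l\ge1$, the pulse $\psi^l$ has gain $b$ at times $-l$ and $0$, and gain $a$ in between. All other gains are one. Thus $\psi^l_j\le0$ for $-l<j\le0$, and $\psi^l_j=0$ for $j\ge2$. It follows that

$$
m_l=1+D_l,\qquad D_{l-1}=\varepsilon m_l+(1-a)D_l=\varepsilon+\beta D_l .
$$

Hence $F_1=(1-a)m_0+\varepsilon D_0=1-a+\varepsilon(\beta+\dots+\beta^n)$, which gives (14).

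*Static gains.* The pulse $\psi^l$ has the constant gain $1+t_l$ from Lemma 3, so $\psi^l_j=(-t_l)^{j+l}$ for $j\ge-l$. The equation $B_l(t_l)=0$ says that $\psi^l_1=\sum_{j=0}^nc_j\psi^l_{-j}$. This gives the value of $F_1$.

For positivity, suppose that $m_n,\dots,m_l>0$ and $D_l\le7/2$ for some $l\ge1$. In the step from $-l$ to $-l+1$, every term changes sign and is scaled by a factor in $[\varepsilon/2,\varepsilon]$. Therefore

$$
D_{l-1}\le\varepsilon(1+D_l)\le\tfrac72,\qquad m_{l-1}\ge1+\tfrac\varepsilon2(1+D_l)-\varepsilon D_l\ge1-\tfrac54\varepsilon>0 .
$$

Induction gives (14).

*A strict maximum.* We next arrange that $F_1>\sup_{j\ne1}F_j\ge0$. For varying gains this already holds. For static gains, $F_j\to0$ as $j\to\infty$, so $F$ attains its maximum at finitely many times, all at least $1$. The values $\psi^1_j=(-\varepsilon)^{j+1}$ at these times are distinct, so a small increase of $m_1$ makes the maximizer unique. Shift time so that it is $j=1$. Equality in (6) still holds at $j=0$, because it held at all $j\ge0$ before the shift.

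*Periodization.* Replace each pulse by the sum of its shifts by multiples of a large $N$. For varying gains, the pulses have finite support and we repeat their gains periodically. For constant gains, (6) is preserved under summation, and the single strict inequality of each pulse does not fall on a multiple of $N$. Thus (a) holds. The pulses decay geometrically, so for large $N$ the periodized $F$ still has a positive maximum attained only at $1\in\mathbb Z_N$.

Finally, add to the family the periodic unit impulses $e^j$, $j\in\mathbb Z_N\setminus\{1\}$, with gain one. They satisfy (a). Every periodic sequence $W$ can be written as

$$
W=\frac{W_1}{F_1}F+\sum_{j\ne1}\Big(W_j-\frac{W_1}{F_1}F_j\Big)e^j ,
$$

and all coefficients are positive when $W$ is close to $\mathbf 1$. ∎

### F. Cycles and instability

Use one input for each pair $(l,i)$ with $i\in\mathbb Z_N$, and call the inputs with a given $i$ *block $i$*. Define vectors $\xi_k$ and diagonal matrices $\Gamma_k$ whose entries at $(l,i)$ are $\chi^l_{k-i}$ and $\gamma^l_{k-i}$. By Lemma 7(a),

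$$
\xi_{k+1}\ge(I-\Gamma_k)\xi_k,\quad\text{with equality on block }k. \tag{15}
$$

By Lemma 7(b), for every $W$ close to $\mathbf 1$ there is a vector $\Lambda_k(W)$, positive on block $k$ and zero elsewhere, such that

$$
\Lambda_k(W)^T\xi_j=W_j\quad\text{for all }j. \tag{16}
$$

The vectors $\xi_k$ are permutations of one another, and they have a negative entry. Otherwise $\chi^l_1=(1-\gamma^l_0)\chi^l_0\le\chi^l_0$ for every $l$, contradicting Lemma 7(b) for $W_1>W_0$.

For the plant in Theorem 1, the constraints (3) read $v\in\mathcal U$ and $v\ge(I-\Gamma_k)u_k$. A feasible step solves (2) if $Gs_k+\alpha\nabla f(u_k)^T$ is nonnegative and supported on output constraints that hold with equality.

*Proof of (ii).* For small $\tau>0$, let $\lambda_k=\Lambda_k(\mathbf 1+\tau(e^{k+1}-e^k))$ and $g=\frac1N\sum_{k\in\mathbb Z_N}\lambda_k$. All entries of $g$ are positive. By (16), $g^T\xi_j=1$ and

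$$
(\lambda_k-g)^T(\xi_{j+1}-\xi_j)=\tau\langle e^{k+1}-e^k,\ e^{j+1}-e^j\rangle ,
$$

where the inner product is taken over one period. For $1\le j,k\le N-1$, this is the Gram matrix of independent vectors. Lemma 2 gives $G\in\mathbb S^p_+$ with

$$
G(\xi_{k+1}-\xi_k)=\lambda_k-g
$$

for these $k$. Both sides sum to zero over a period, so the equation holds for all $k$.

Let $f(u)=g^Tu$ and $u_k=\alpha\xi_k$, with $\alpha\le1/\|\xi_0\|_\infty$. Each step is feasible by (15), and $Gs_k+\alpha g=\alpha\lambda_k$. Hence $(u_k)$ is a periodic trajectory of infeasible points.

*Proof of (iii).* Choose $\rho>1$ so close to one that $c_0+\dots+c_n>1$ also holds for the interval $[1-(1-a)/\rho,\ 1+\varepsilon/\rho]$. Construct $\xi_k$, $\Gamma_k$ and $\Lambda_k$ for that interval. Run the controller with the gains $I-\rho(I-\Gamma_k)$, which lie in $[a,b]$. For small $\tau>0$, let

$$
\lambda_k=\Lambda_k\big(\mathbf 1+\tau(\rho e^{k+1}-e^k)\big),\qquad \mu_k=\Lambda_k(\mathbf 1+\tau e^k).
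$$

By (16),

$$
\lambda_k^T(\rho\xi_{j+1}-\xi_j)=\rho-1+\tau\langle\rho e^{k+1}-e^k,\ \rho e^{j+1}-e^j\rangle,\qquad \mu_k^T\xi_j=1+\tau\langle e^k,e^j\rangle .
$$

Since $\rho>1$, the $N$ vectors $\rho e^{k+1}-e^k$ are independent, and both matrices lie in $\mathbb S^N_+$. Lemma 2 gives $G,Q\in\mathbb S^p_+$ with $G(\rho\xi_{k+1}-\xi_k)=\lambda_k$ and $Q\xi_k=\mu_k$.

Let $f(u)=\frac12u^TQu$, whose minimizer is $0$, and let $u_k=\zeta\rho^k\xi_k$ with $\zeta>0$ arbitrarily small. By (15), each step satisfies the linearized output constraints, with equality on block $k$. Moreover,

$$
Gs_k+\alpha Qu_k=\zeta\rho^k(\lambda_k+\alpha\mu_k).
$$

So, for every $\alpha>0$, this sequence is a trajectory for as long as it stays in $\mathcal U$. Its last point in $\mathcal U$ has $\|u_k\|_\infty>1/\rho$. The violation there is at least $\nu_1:=\|\xi_0^-\|_\infty/(\rho\|\xi_0\|_\infty)>0$, with $\xi_0^-$ taken componentwise. This completes the proof of Theorem 1. ∎

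All gains in these examples lie in $(0,2)$. For every $u\in\mathcal U$, the feasible set of (2) is therefore a box with nonempty interior on which LICQ holds. The failure thus occurs even under the assumptions on the linearized constraints made in [1] and [9].

## V. Numerical Example

*Size of the margins.* The table lists the largest admissible $b$, rounded down to two decimals. For static gains, a few terms of (4) suffice, because $\omega_{j+1}\le\varepsilon^2\omega_j$ bounds the tail.

| lower gain $a$ | $1/4$ | $1/2$ | $3/4$ | $1$ |
|---|---|---|---|---|
| varying gains | 1.05 | 1.20 | 1.40 | 1.61 |
| static gains | 1.23 | 1.43 | 1.60 | 1.74 |

For symmetric intervals $[1-\delta,1+\delta]$, the static threshold lies between $0.46$ and $0.47$, compared with $1/3$ for varying gains.

*A small cycle.* Let $\mathcal U=[-1,1]^3$, $G=I$ and $f(u)=u_1+u_2+u_3$. Require six linear outputs to be nonnegative. Their sensitivities are

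- the three cyclic shifts of $(-4,3,6)$, with constant gain $7/4$;
- the three cyclic shifts of $(4,2,1)$, with constant gain $1/2$.

Assumptions 1 and 2 hold, and the unique solution is $u=0$. Nevertheless, for every $\alpha\le37$, the controller cycles through the points $\frac\alpha{37}(1,0,0)$, $\frac\alpha{37}(0,1,0)$ and $\frac\alpha{37}(0,0,1)$.

To check this, note that the periodic sequences $-4,3,6,\dots$ and $4,2,1,\dots$ satisfy (6) with their respective gains. Both do so with equality in the first step. That step is optimal because

$$
s+\alpha\nabla f^T=\tfrac\alpha{37}(36,38,37)^T=\tfrac\alpha{37}\big[4\,(-4,3,6)+13\,(4,2,1)\big]^T .
$$

The other steps follow by symmetry. At every time one output equals $-4\alpha/37$, although each constraint loop is stable on its own.

## VI. Conclusions

The controller of [1] needs the magnitudes of the constraint sensitivities only within limits, and conditions (V) and (S) describe these limits exactly. Under Assumptions 1 and 2, the limits are the same for non-convex problems as for linear programs. Reducing the step-size does not widen them. A designer who knows the directions of the sensitivities and upper bounds on their magnitudes can therefore use those bounds as the model.

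The margins are worst-case over all dimensions and metrics, and a particular plant may tolerate more. It remains open to find the margins for a fixed number of constraints, and to include plant dynamics and errors in the directions of the sensitivities.

## Appendix

*Proof of Lemma 3.* We have $B_0=1-a+t$ and $B_n=c_n-tB_{n-1}$. In particular,

$$
B_1=\varepsilon\beta-t(\beta-\varepsilon+t)=(\varepsilon-t)(\beta+t).
$$

By induction, (4) and (5) give for $j\ge1$

$$
B_{2j-1}=(\varepsilon-t)P_j,\qquad B_{2j}=\omega_j-t(\varepsilon-t)P_j .
$$

Indeed, the first formula implies the second, and then $B_{2j+1}=\varepsilon\omega_j-tB_{2j}=(\varepsilon-t)(\omega_j+t^2P_j)$.

Each $P_j$ has nonnegative coefficients. Together with the definition of $\omega_j$, this shows $B_n\ge0$ on $[0,\varepsilon]$. On $[a-1,0]$, nonnegativity follows from $B_0\ge0$ and the recursion.

The polynomial $B_0$ vanishes at $a-1$, and $B_{2j-1}$ vanishes at $\varepsilon$. The polynomial $B_{2j}$ vanishes at any maximizer in (4). One such maximizer lies in $[\varepsilon/2,\varepsilon]$, because $t(\varepsilon-t)P_j(t)$ is nondecreasing on $[0,\varepsilon/2]$.

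Finally, for $n\ge1$ the recursion gives $B_n\le c_n$ on $[0,\varepsilon]$. Hence $c_{n+1}=t_{n+1}B_n(t_{n+1})\le\varepsilon c_n$. ∎
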